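# Stationary Points with Inactive Bounds Are Asymptotically Globally Optimal in Planar Diffusion Coefficient Identification with a Positive Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the coefficient $u$ in $-\nabla\cdot(u\nabla y)=f$ from distributed data by regularized $L^1$ or Huber fitting. The functional is nonconvex, so Newton-type methods deliver only stationary points, whereas regularization theory concerns global minimizers. We consider a smooth planar domain, homogeneous Dirichlet conditions, a bounded and strictly positive source, and fixed pointwise bounds on $u$. We prove that the value of *every* stationary point approaches the global minimum as the regularization parameter and the measure of the set where the bounds are active tend to zero. The convergence is uniform in the data and in the smoothing parameter. It needs no source condition, second-order condition, or bound on a Sobolev norm. An example shows that the condition on the active set cannot be dropped. Under symmetric impulsive noise on any fixed fraction $r<1$ of the pixels, these stationary points recover the exact state as the pixel size and the smoothing parameter vanish. They also recover a Lipschitz coefficient, provided they are precompact in $L^1$. Algebraic rates for the optimality gap are obtained when $\log u$ is penalized.

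**Key words.** parameter identification, diffusion coefficient, impulsive noise, $L^1$ data fitting, stationary points, global optimality, Sard's theorem

**AMS subject classifications.** 35R30, 49K20, 65J20, 65N21, 90C26

## 1. Introduction

We consider the recovery of a scalar coefficient $u$ from a noisy observation $y^\delta$ of the solution $y=S(u)$ of

$$-\nabla\cdot(u\nabla y)=f\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega.\tag{1.1}$$

For data containing outliers, Clason and Jin [6] proposed the problem

$$\min_{\lambda\le u\le\lambda^{-1}}\ \|S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u\|_{H^1}^2.\tag{1.2}$$

They assumed the bounds to be inactive and solved a Huber-smoothed optimality system by a semismooth Newton (SSN) method. Their error estimates concern global minimizers, while their algorithm computes a solution of the optimality system. Since $S$ is nonlinear, such a solution might be a poor local minimizer or a saddle point.

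This gap is common in the literature. The rates for impulsive noise in [11], the finite element estimates in [13], and the statistical rates in [18] are all proved for global minimizers. The classical results on computed solutions are local. They use a second-order condition [6], a tangential cone condition near the solution [9], restrictions on the size and curvature of the attainable set [5], or convexity in a shrinking neighborhood of the true coefficient [17].

Global guarantees have been obtained by other routes. One can replace output fitting by a convex functional or a two-stage procedure [15, 20], or, for related discretized problems, use relaxations and global search [10, 14]. For semilinear control problems, a stationary point is globally optimal if its adjoint state is small enough [1]. We are not aware of a result that controls all solutions of the optimality system of (1.2).

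We prove such a result for $\Omega\subset\mathbb R^2$, as in [6], under the additional assumption that $f$ is bounded and strictly positive. Let $J$ denote the functional in (1.2) or its smoothed version. There is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that, for $\alpha\le1$, every stationary point satisfies

$$J(u)-\inf J\le\omega(\alpha+|\mathcal A|),$$

where $\mathcal A$ is the set on which $u$ attains one of its bounds (Theorem 3.4). The function $\omega$ is not explicit, but it depends neither on the data nor on the smoothing parameter. For admissible solutions of the system solved in [6], the term $|\mathcal A|$ is absent.

The underlying statement does not involve the penalty: if the gradient of the misfit is small, even just in the sense of distributions, then the misfit is almost minimal (Theorem 3.1). It therefore also applies to output least squares and to other regularizers. The exact state is recovered under impulsive noise as a consequence. Convergence of the coefficient requires compactness in addition (Theorem 4.2).

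Let us indicate the difficulty. The gradient of the misfit is $-\nabla y\cdot\nabla w$, where $w$ is the adjoint state. If it vanishes and $u$ is smooth, then $w$ is constant along the streamlines of $y$, and hence zero. This is the adjoint form of the classical uniqueness argument [12, 19].

At a stationary point of (1.2), however, the gradient equals $\alpha(\Delta u-u)$. A priori this is small only weakly, and $u$ may oscillate on the scale $\sqrt\alpha$. The div-curl lemma allows passage to the limit in $u\nabla y\cdot\nabla w$, but not in $\nabla y\cdot\nabla w$; see [2]. We therefore abandon streamlines and study the maximum of $w$ on each level set of $y$. Harnack's inequality shows that this maximum can vary only through points where $y$ is flat to second order. In the plane, a Sard-type lemma makes these points negligible.

Sections 1.1 and 1.2 fix the model problem and the noise model. Section 2 contains the central result on the adjoint state. Section 3 applies it to stationary points and derives rates, and section 4 treats recovery from noisy data. Two examples in section 5 show the limits of the results.

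**1.1. Model problem.** Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected open set with smooth boundary, $f\in L^\infty(\Omega)$ satisfies $f\ge f_0>0$, and

$$U=\{u\in L^\infty(\Omega):\lambda\le u\le\lambda^{-1}\}$$

for a fixed $\lambda\in(0,1)$. We write $L_uz=-\nabla\cdot(u\nabla z)$, and $S(u)\in H_0^1(\Omega)$ is the weak solution of (1.1). The following classical properties hold uniformly in $u\in U$; see Appendix A.1.

- **(E1)** There are $\mu\in(0,1)$ and $q>2$ such that every $z\in H_0^1(\Omega)$ with $L_uz=F\in L^\infty$ satisfies $\|z\|_{C^{0,\mu}(\bar\Omega)}+\|\nabla z\|_{L^q}\le C\|F\|_{L^\infty}$.
- **(E2)** If moreover $F\ge0$, then $\min_{\bar O}z=\min_{\partial O}z$ for every nonempty open $O\subset\Omega$.
- **(E3)** If $z\in H^1(B_\rho)$ solves $L_uz=F\in L^\infty$ in a disc $B_\rho=B_\rho(x)\subset\Omega$, then
$$\operatorname{osc}_{B_{\rho/2}}z\le C\big(\|\nabla z\|_{L^2(B_\rho)}+\rho^2\|F\|_{L^\infty}\big).$$
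- **(E4)** If moreover $z\ge0$ in $B_\rho$, then
$$\|\nabla z\|_{L^2(B_{\rho/8})}\le C\big(z(x)+\rho^2\|F\|_{L^\infty}\big).$$

For $\beta\ge0$, let $|t|_\beta=t^2/(2\beta)$ if $|t|<\beta$, and $|t|_\beta=|t|-\beta/2$ otherwise. Given $y^\delta\in L^1(\Omega)$, we set

$$D(u)=\int_\Omega|S(u)-y^\delta|_\beta\,dx,\qquad D_*=\inf_{u\in U}D(u).$$

The choice $\beta=0$ gives $L^1$ fitting. If $y^\delta$ is bounded and $\beta$ is sufficiently large, then by (E1) $D$ is a multiple of the least squares misfit on all of $U$.

We allow a parametrization $u=\Phi(\theta)$, where $\Phi$ is a $C^2$ map of an interval $[\theta_-,\theta_+]$ onto $[\lambda,\lambda^{-1}]$ with $\Phi'>0$. The identity corresponds to (1.2), and $\Phi=\exp$ to the log-conductivity. Unless stated otherwise, constants $C$ depend only on $\Omega$, $f$, $\lambda$, and $\Phi$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$.

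**1.2. Noise model.** Sections 2 and 3 make no assumption on the noise. In section 4 we suppose that $y^\dagger=S(u^\dagger)$ for some $u^\dagger\in U$ and use the following condition, with $\kappa\in(0,1]$ and $\delta\ge0$.

- **(N)** The data have the form $y^\delta=y^\dagger+\xi+\xi'$ with $\|\xi'\|_{L^1}\le\delta$, and both sets $P_\pm=\{\pm\xi>0\}$ satisfy
$$\int_{P_\pm}\varphi\le\frac{1-\kappa}2\int_\Omega\varphi+\delta\|\nabla\varphi\|_{L^2}\qquad\text{for all }0\le\varphi\in H_0^1(\Omega).$$

Thus the outliers of each sign form a minority on local average. Their size is unrestricted, and the corrupted set need not be small.

Suppose that pixels of side $\ell\le1/2$ are corrupted independently with probability $r$. For salt-and-pepper noise and for symmetric random-valued impulse noise (RVIN), condition (N) holds with $\kappa=1-r$ for every $r<1$. For arbitrary outlier values, it holds with $\kappa=1-2r$ if $r<1/2$. In each case $\delta$ is a random variable with

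$$\mathbb E\,\delta^2\le C\ell^2\log(1/\ell);\tag{1.3}$$

see Appendix A.2.

## 2. Uniform injectivity of the adjoint derivative

For $u\in U$ and $p\in L^\infty(\Omega)$, let $y=S(u)$, and let the *adjoint state* $w\in H_0^1(\Omega)$ solve $L_uw=p$. Since $L_u(S'(u)h)=\nabla\cdot(h\nabla y)$ for $h\in L^\infty(\Omega)$, we have

$$\int_\Omega p\,S'(u)h=-\int_\Omega h\,\nabla y\cdot\nabla w.\tag{2.1}$$

The next theorem says that $S'(u)^*$ is injective uniformly over $U$, however rapidly $u$ oscillates.

**Theorem 2.1.** *Let $u_n\in U$ and $\|p_n\|_{L^\infty}\le1$, with states $y_n$ and adjoint states $w_n$. Let $g_n$ be measurable functions with $b\le g_n\le b^{-1}$ for a fixed $b>0$. If*

$$g_n\nabla y_n\cdot\nabla w_n\to0\quad\text{in the sense of distributions on }\Omega,\tag{2.2}$$

*then $w_n\to0$ uniformly and in $H_0^1(\Omega)$.*

In this section, constants may also depend on $b$.

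**2.1. Two auxiliary results.** Condition (2.2) prevents $\nabla w_n$ from being close to a nonzero multiple of $\nabla y_n$. We first express this in a form that survives uniform convergence.

**Lemma 2.2.** *In the setting of Theorem 2.1, suppose that $y_n\to y$ and $w_n\to w$ uniformly. Let $c\in\mathbb R$ and $\zeta=w-cy$. Then for every disc $B_\rho=B_\rho(x)\subset\Omega$,*

$$|c|\operatorname{osc}_{B_{\rho/32}}y\le C\Big(\sup_{B_\rho}\zeta-\zeta(x)+(1+|c|)\rho^2\Big).\tag{2.3}$$

*Proof.* Put $\zeta_n=w_n-cy_n$ and

$$K_n=\sup_{B_\rho}\zeta_n-\zeta_n(x)+(1+|c|)\rho^2.$$

We have $|L_{u_n}\zeta_n|=|p_n-cf|\le C(1+|c|)$. Applying (E4) to the nonnegative function $\sup_{B_\rho}\zeta_n-\zeta_n$ gives

$$\|\nabla\zeta_n\|_{L^2(B_{\rho/8})}\le CK_n.$$

Choose $\chi\in C_c^\infty(B_{\rho/8})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{\rho/16}$, and set

$$X_n=\|\chi\nabla y_n\|_{L^2},\qquad\varepsilon_n=\int_\Omega\chi^2g_n\nabla y_n\cdot\nabla w_n.$$

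By (2.2), $\varepsilon_n\to0$. The identity

$$c\int_\Omega\chi^2g_n|\nabla y_n|^2=\varepsilon_n-\int_\Omega\chi^2g_n\nabla y_n\cdot\nabla\zeta_n$$

yields $|c|X_n^2\le C(|\varepsilon_n|+X_nK_n)$. Multiplying by $|c|$ and using Young's inequality, we obtain

$$|c|X_n\le C\big(K_n+|c\,\varepsilon_n|^{1/2}\big).$$

Finally, (E3) gives $\operatorname{osc}_{B_{\rho/32}}y_n\le C(X_n+\rho^2)$. We multiply this by $|c|$ and let $n\to\infty$. ∎

The second lemma is a form of Sard's theorem. It rests on the density argument known from the $C^{n-1,1}$ version of that theorem; cf. Bates [3]. We give the proof because our functions need not be differentiable.

**Lemma 2.3.** *Let $y:\Omega\to\mathbb R$ be continuous, and put*

$$\Lambda(x)=\limsup_{x'\to x}\frac{|y(x')-y(x)|}{|x'-x|^2},\qquad E=\{x\in\Omega:\Lambda(x)<\infty\}.$$

*Then $y(E)$ has Lebesgue measure zero.*

*Proof.* Write $|\cdot|^*$ for outer measure. We first claim that

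$$|y(F)|^*\le2\varepsilon|F|^*\qquad\text{if }F\subset\Omega\text{ and }\Lambda<\varepsilon\text{ on }F.\tag{2.4}$$

Let $F_j$ consist of the $x\in F$ such that $|y(x')-y(x)|\le\varepsilon|x'-x|^2$ for all $x'\in\Omega$ with $|x'-x|\le1/j$. Cover $F_j$ by countably many squares $Q$ of diameter at most $1/j$ whose total area is arbitrarily close to $|F_j|^*$. Each set $y(F_j\cap Q)$ has diameter at most $\varepsilon(\operatorname{diam}Q)^2=2\varepsilon|Q|$. Hence $|y(F_j)|^*\le2\varepsilon|F|^*$. The sets $F_j$ increase to $F$, and Lebesgue outer measure is continuous along increasing unions. This proves (2.4).

The set $E$ is the union over $k\in\mathbb N$ of the compact sets

$$E_k=\big\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge2/k,\ \ |y(x')-y(x)|\le k|x'-x|^2\text{ for }|x'-x|\le1/k\big\}.$$

We show that $\Lambda(x)=0$ at every density point $x$ of $E_k$. Fix $N\in\mathbb N$. For $x'\ne x$, set $\rho=|x'-x|$ and $z_i=x+\frac iN(x'-x)$ for $0\le i\le N$. Each disc $B_{\rho/N}(z_i)$ occupies the fraction $(2N)^{-2}$ of $B_{2\rho}(x)$. For small $\rho$, it therefore contains a point $x_i\in E_k$. Comparing $y(z_i)$ and $y(z_{i-1})$ with $y(x_i)$ gives

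$$|y(z_i)-y(z_{i-1})|\le k(\rho/N)^2+k(2\rho/N)^2.$$

Summing over $i$, we find $\Lambda(x)\le5k/N$. Since $N$ is arbitrary, $\Lambda(x)=0$.

By (2.4) with $\varepsilon\to0$, the density points of $E_k$ have a null image. The remaining points of $E_k$ form a null set, whose image is null by (2.4) with $\varepsilon=k+1$. ∎

**2.2. Proof of Theorem 2.1.** By (E1) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $y_n\to y$ and $w_n\to w$ uniformly on $\bar\Omega$. We show that $w=0$.

*Step 1: the maximum of $w$ on the level sets of $y$.* By (E2), $y\ge0$, and thus $y(\bar\Omega)=[0,T]$ for some $T\ge0$. Define

$$M(t)=\max\{w(x):x\in\bar\Omega,\ y(x)=t\},\qquad t\in[0,T].$$

Since $L_{u_n}(y_n/f_0-w_n)=f/f_0-p_n\ge0$, the uniform limit $z=y/f_0-w$ satisfies the minimum principle in (E2). Taking $O=\Omega$ gives $w\le y/f_0$, so $M(0)=0$.

Now let $0\le t<t'\le T$ and $O=\{y>t\}$. On $\partial O$ we have $y=t$, and therefore $z\ge t/f_0-M(t)$ throughout $O$. Evaluating at a point where $M(t')$ is attained, we obtain

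$$t'/f_0-M(t')\ge t/f_0-M(t).$$

Thus $t/f_0-M(t)$ is nondecreasing. By Lebesgue's theorem on monotone functions, $M$ is differentiable almost everywhere, $M'$ is integrable, and

$$M(t)\le\int_0^tM'(\tau)\,d\tau.\tag{2.5}$$

*Step 2: a nonzero slope forces a flat point.* Let $t\in(0,T)$ be such that $c=M'(t)$ exists and is nonzero. Choose $x$ with $y(x)=t$ and $w(x)=M(t)$. Then $x\in\Omega$ because $t>0$. For $\zeta=w-cy$ and all $x'\in\bar\Omega$,

$$\zeta(x')-\zeta(x)\le M(y(x'))-M(t)-c\,(y(x')-t).$$

Write $V(\rho)=\operatorname{osc}_{B_\rho(x)}y$. Differentiability of $M$ at $t$ and continuity of $y$ imply

$$\sup_{B_\rho(x)}\zeta-\zeta(x)\le\eta(\rho)V(\rho),\qquad\text{where }\eta(\rho)\to0\text{ as }\rho\to0.$$

By Lemma 2.2, there are $\rho_0>0$ and $C_c<\infty$ such that

$$V(\rho/32)\le\tfrac12\,32^{-2}\,V(\rho)+C_c\rho^2\qquad\text{for }\rho\le\rho_0.$$

With $\rho_j=32^{-j}\rho_0$, the numbers $a_j=V(\rho_j)/\rho_j^2$ satisfy $a_{j+1}\le a_j/2+32^2C_c$, so they are bounded. Since $V$ is monotone, $V(\rho)=O(\rho^2)$. In the notation of Lemma 2.3, this means $x\in E$, and hence $t\in y(E)$.

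*Step 3: conclusion.* By Step 2 and Lemma 2.3, $M'=0$ almost everywhere. Then (2.5) gives $M\le0$, that is, $w\le0$. The hypotheses are unchanged if $p_n$ is replaced by $-p_n$, so also $w\ge0$. Consequently the whole sequence $w_n$ tends to zero uniformly, and

$$\lambda\|\nabla w_n\|_{L^2}^2\le\int_\Omega p_nw_n\to0.\qquad∎$$

## 3. Stationary points of $L^1$ fitting

A *dual variable* at $u\in U$ is a measurable function $p$ such that $p(x)$ is a subgradient of $|\cdot|_\beta$ at $(S(u)-y^\delta)(x)$ for almost every $x$. It satisfies $|p|\le1$ and is unique if $\beta>0$. From now on, $w$ denotes the corresponding adjoint state.

For every $\tilde u\in U$, convexity of $|\cdot|_\beta$ gives

$$D(u)-D(\tilde u)\le\int_\Omega p\,(y-S(\tilde u))=\int_\Omega u\nabla w\cdot\nabla(y-S(\tilde u)).$$

All states are uniformly bounded in $H_0^1(\Omega)$. Hence

$$D(u)-D_*\le C\|\nabla w\|_{L^2}.\tag{3.1}$$

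**3.1. Small gradients.** For $G\in L^1(\Omega)$ and an integer $s\ge0$, put

$$|G|_{-s}=\sup\Big\{\int_\Omega Gh:\ h\in C_c^\infty(\Omega),\ \|h\|_{C^s}\le1\Big\}.$$

By (2.1), the negative gradient of the misfit with respect to $\theta$ is

$$G=\Phi'(\theta)\,\nabla y\cdot\nabla w.\tag{3.2}$$

**Theorem 3.1.** *For each $s$ there is a modulus $\omega_s$, depending only on $s$, $\Omega$, $f$, $\lambda$, and $\Phi$, with the following property. For all $y^\delta\in L^1(\Omega)$, all $\beta\ge0$, every $u=\Phi(\theta)\in U$, and every dual variable at $u$,*

$$D(u)-D_*+\|\nabla w\|_{L^2}\le\omega_s(|G|_{-s}).$$

*Proof.* Let $\tilde\omega(t)$ be the supremum of $\|\nabla w\|_{L^2}$ over all $u\in U$ and all $p$ with $|p|\le1$ for which $|G|_{-s}\le t$. This function is nondecreasing and bounded, and it involves neither $y^\delta$ nor $\beta$. Theorem 2.1 with $g_n=\Phi'(\theta_n)$ shows that $\tilde\omega(t)\to0$ as $t\to0$. By (3.1), a multiple of $\tilde\omega$ has the required property. ∎

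*Remark* 3.2. Theorem 3.1 covers the usual regularization methods whenever their unconstrained first-order condition holds at a point with $\Phi(\theta)\in U$.

- For an $H^s$ penalty with integer $s$, the condition is $\int Gh=\alpha\langle\theta,h\rangle_{H^s}$. Moving all derivatives onto $h$ gives $|G|_{-2s}\le C_s\alpha$, because $\theta$ is bounded.
- For a total variation penalty, $|\int Gh|\le\alpha\int|\nabla h|$, and so $|G|_{-1}\le C\alpha$.
- For piecewise constant coefficients on cells of diameter at most $\ell$, without a penalty, $G$ has mean zero on each cell. This gives $|G|_{-1}\le C\ell$.

Inexact solutions are covered as well, since the residual simply adds to $|G|_{-s}$.

**3.2. Optimality system.** We now turn to the problem

$$\min_{\theta\in K}\Big\{J(\theta)=D(\Phi(\theta))+\frac\alpha2\|\theta\|_{H^1}^2\Big\},\qquad K=\{\theta\in H^1(\Omega):\theta_-\le\theta\le\theta_+\}.\tag{P}$$

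We call $\theta\in K$ *stationary* if there is a dual variable at $\Phi(\theta)$ such that, with $G$ as in (3.2),

$$\alpha\langle\theta,\tilde\theta-\theta\rangle_{H^1}\ge\int_\Omega G\,(\tilde\theta-\theta)\qquad\text{for all }\tilde\theta\in K.\tag{3.3}$$

Every local minimizer is stationary. Indeed, the derivative of $J$ in the direction $\tilde\theta-\theta$ is the maximum, over all dual variables, of the difference of the two sides of (3.3). The dual variables form a convex weak-\* compact set, so the minimax theorem provides one that serves for all $\tilde\theta$.

The system solved in [6], where $\Phi$ is the identity, is the unconstrained version

$$\alpha\langle\theta,h\rangle_{H^1}=\int_\Omega Gh\qquad\text{for all }h\in H^1(\Omega)\cap L^\infty(\Omega).\tag{OS}$$

The difference between (3.3) and (OS) is controlled by the *active set* $\mathcal A=\{\theta=\theta_-\}\cup\{\theta=\theta_+\}$, through an estimate of Lewy–Stampacchia type. We put $\nu=1-2/q$, with $q$ from (E1).

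**Lemma 3.3.** *Let $0\le\alpha\le1$ and let $\theta$ be stationary. Then for all $h\in H^1(\Omega)\cap L^\infty(\Omega)$,*

$$\Big|\int_\Omega Gh-\alpha\langle\theta,h\rangle_{H^1}\Big|\le C|\mathcal A|^\nu\|h\|_{L^\infty}.\tag{3.4}$$

*Moreover,*

$$\alpha\|\theta\|_{H^1}^2\le C\big(\alpha+\|\nabla w\|_{L^2}\big).\tag{3.5}$$

*Proof.* It suffices to prove (3.4) for $h\ge0$. Let $\eta=\min(1,(\theta_+-\theta)/\varepsilon)$. For small $t>0$, the function $\theta+th\eta$ belongs to $K$. Since $\nabla\theta\cdot\nabla\eta\le0$, inequality (3.3) gives

$$\alpha\int_\Omega\eta\,\nabla\theta\cdot\nabla h\ge\int_\Omega h\eta\,(G-\alpha\theta).$$

We let $\varepsilon\to0$ and use that $\nabla\theta=0$ almost everywhere on $\mathcal A$. The same argument applies to $\theta-th\min(1,(\theta-\theta_-)/\varepsilon)$. Together they give

$$\int_{\{\theta<\theta_+\}}h\,(G-\alpha\theta)\le\alpha\int_\Omega\nabla\theta\cdot\nabla h\le\int_{\{\theta>\theta_-\}}h\,(G-\alpha\theta).$$

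Thus the left side of (3.4) is at most $\int_{\mathcal A}h\,|G-\alpha\theta|$. By (E1), $G-\alpha\theta$ is uniformly bounded in $L^{q/2}$, and Hölder's inequality proves (3.4).

For (3.5), we take $\tilde\theta\equiv\theta_-$ in (3.3) and obtain

$$\alpha\|\theta\|_{H^1}^2\le\alpha\theta_-\int_\Omega\theta+\int_\Omega G\,(\theta-\theta_-)\le C\big(\alpha+\|\nabla w\|_{L^2}\big).\qquad∎$$

**Theorem 3.4 (asymptotic global optimality).** *Under the assumptions of section 1.1, there is a modulus $\omega$, depending only on $\Omega$, $f$, $\lambda$, and $\Phi$, with the following property. For all $y^\delta\in L^1(\Omega)$, $\beta\ge0$, and $0\le\alpha\le1$, every stationary point $\theta$ of* (P) *satisfies*

$$J(\theta)-\inf_KJ\le J(\theta)-D_*\le\omega(\alpha+|\mathcal A|).\tag{3.6}$$

*If $\theta\in K$ solves* (OS), *then* (3.6) *holds with $|\mathcal A|$ replaced by zero.*

*Proof.* The first inequality follows from $J\ge D_*$. For $h\in C_c^\infty(\Omega)$,

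$$|\langle\theta,h\rangle_{H^1}|=\Big|\int_\Omega\theta\,(h-\Delta h)\Big|\le C\|h\|_{C^2}.$$

Hence (3.4) gives $|G|_{-2}\le C(\alpha+|\mathcal A|^\nu)$. By (3.5) and Theorem 3.1,

$$J(\theta)-D_*\le D(u)-D_*+C\big(\alpha+\|\nabla w\|_{L^2}\big)\le C\alpha+C\omega_2\big(C(\alpha+|\mathcal A|^\nu)\big).$$

This proves (3.6) with $\omega(t)=Ct+C\omega_2(C(t+t^\nu))$. Under (OS), the left side of (3.4) vanishes. ∎

In particular, the theorem applies to any limit in $U$ of the function space SSN iteration of [6] that solves the optimality system, whatever the initial guess and the smoothing parameter.

**3.3. Rates and parameter choice.** The modulus above is obtained by compactness. Explicit bounds follow from testing (1.1) with $w^2/2$, which gives

$$\int_\Omega u\,w\,\nabla y\cdot\nabla w=\frac12\int_\Omega fw^2.$$

This is the adjoint counterpart of the energy identities used for stability estimates in [4, 12]. Since $\lambda\|\nabla w\|_{L^2}^2\le\int pw\le C\|w\|_{L^2}$, it implies

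$$\|\nabla w\|_{L^2}^4\le C\int_\Omega G\,w\,\frac{\Phi(\theta)}{\Phi'(\theta)}.\tag{3.7}$$

The test function in (3.7) inherits the oscillations of $\theta$ unless $\Phi$ is exponential. For general $\Phi$ it therefore yields only an a posteriori bound, and it cannot replace section 2.

**Theorem 3.5.** *Let $y^\delta\in L^1(\Omega)$, $\beta\ge0$, and $0\le\alpha\le1$.*

*(i) Every stationary point satisfies*

$$J(\theta)-D_*\le C\big(\alpha(1+\|\theta\|_{H^1}^2)+|\mathcal A|^\nu\big)^{1/4}.$$

*(ii) If $\Phi=\exp$, every stationary point satisfies*

$$J(\theta)-D_*\le C\big(\alpha^{1/5}+|\mathcal A|^{\nu/4}\big).$$

*(iii) If $\Phi=\exp$, Theorem 3.1 holds with $\omega_s(t)=C_s\,t^{\mu/(4\mu+4s)}$.*

*For solutions of* (OS) *in $K$, the terms containing $|\mathcal A|$ may be omitted.*

*Proof.* Put $N=\|\nabla w\|_{L^2}$. By (3.1) and (3.5), $J(\theta)-D_*\le C(\alpha+N)$, so it suffices to bound $N$.

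(i) The function $h=w\,\Phi(\theta)/\Phi'(\theta)$ belongs to $H^1\cap L^\infty$. By (E1), $\|h\|_{L^\infty}\le C$ and $\|h\|_{H^1}\le C(1+\|\theta\|_{H^1})$. Now combine (3.4) and (3.7).

(ii) Here $h=w$. Using (3.4), (3.5), (3.7), and Poincaré's inequality, we find

$$N^4\le C\big(\alpha\|\theta\|_{H^1}N+|\mathcal A|^\nu\big)\le C\big(\alpha N+\alpha^{1/2}N^{3/2}+|\mathcal A|^\nu\big).$$

Hence $N\le C(\alpha^{1/3}+\alpha^{1/5}+|\mathcal A|^{\nu/4})$.

(iii) Let $0<\rho\le1$. By (E1), for a suitable constant $C_1$ the function $\operatorname{sign}(w)(|w|-C_1\rho^\mu)_+$ vanishes within distance $2\rho$ of $\partial\Omega$. Its mollification $h$ at scale $\rho$ lies in $C_c^\infty(\Omega)$ and satisfies

$$\|w-h\|_{L^\infty}\le C\rho^\mu,\qquad\|h\|_{C^s}\le C_s\rho^{-s}.$$

Since $\|G\|_{L^1}\le C$, inequality (3.7) gives $N^4\le C_s(\rho^\mu+\rho^{-s}|G|_{-s})$. If $|G|_{-s}\le1$, the claim follows by optimizing in $\rho$. Otherwise it follows from $N\le C$. ∎

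*Remark* 3.6. The proof of Theorem 3.5 uses neither section 2 nor (E3) and (E4). The theorem therefore holds in every space dimension.

*Remark* 3.7. In [6], $\alpha$ is chosen by the balancing principle $\frac\alpha2\|u\|_{H^1}^2=(\sigma-1)\|S(u)-y^\delta\|_{L^1}$, with a weight $\sigma>1$ close to one. Suppose that $u\in U$ and $\alpha\le1$ solve this equation together with (OS). Since $\|u\|_{H^1}^2\ge\lambda^2|\Omega|$, Theorem 3.5(i) gives

$$J(u)-D_*\le C\big((\sigma-1)\|S(u)-y^\delta\|_{L^1}\big)^{1/4}.$$

Thus the balancing weight also controls the global optimality gap.

## 4. Recovery from impulsive noise

Under (N), the misfit need not be small, but its excess over the misfit of $u^\dagger$ controls the error in the state.

**Lemma 4.1.** *If* (N) *holds, then for every $u\in U$,*

$$\kappa\|S(u)-y^\dagger\|_{L^1}\le D(u)-D(u^\dagger)+C(\delta+\beta).$$

*Proof.* Put $v=S(u)-y^\dagger$, with positive and negative parts $v_\pm\in H_0^1(\Omega)$. From $|t|-\beta/2\le|t|_\beta\le|t|$, we obtain

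$$D(u)-D(u^\dagger)\ge\int_\Omega\big(|v-\xi|-|\xi|\big)-2\delta-\tfrac12\beta|\Omega|.$$

The integrand equals $|v|$ where $v\xi\le0$, and it is at least $-|v|$ elsewhere. The integral is therefore at least

$$\|v\|_{L^1}-2\int_{P_+}v_+-2\int_{P_-}v_-\ge\kappa\|v\|_{L^1}-4\delta\|\nabla v\|_{L^2}.$$

Finally, $\|\nabla v\|_{L^2}\le C$. ∎

**Theorem 4.2.** *Assume* (N), *let $0\le\alpha\le1$, and let $u=\Phi(\theta)$ for any stationary point $\theta$ of* (P).

*(i) The state satisfies*

$$\kappa\|S(u)-y^\dagger\|_{L^1}\le\omega(\alpha+|\mathcal A|)+C(\delta+\beta).\tag{4.1}$$

*The first term on the right may be replaced by the bound in Theorem 3.5(i) or, if $\Phi=\exp$, by that in Theorem 3.5(ii).*

*(ii) If $u^\dagger$ is Lipschitz continuous, then, with $C$ depending also on $u^\dagger$,*

$$\|u-u^\dagger\|_{L^2}\le C\,(1+\|\nabla u\|_{L^2})^{3/4}\,\|S(u)-y^\dagger\|_{L^1}^{1/8}.\tag{4.2}$$

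*(iii) Let $u^\dagger$ be Lipschitz continuous and $\kappa$ be fixed. Let $u_n$ be the coefficients of stationary points with $\alpha_n+\beta_n+\delta_n+|\mathcal A_n|\to0$. Then $u_n\to u^\dagger$ in $L^2(\Omega)$ if and only if $\{u_n\}$ is precompact in $L^1(\Omega)$.*

*Proof.* Since $D(u)-D(u^\dagger)\le J(\theta)-D_*$, part (i) follows from Lemma 4.1 and Theorems 3.4 and 3.5. Part (ii) is the first assertion of Lemma A.1. In (iii), necessity is clear, and sufficiency follows from (i) and the second assertion of Lemma A.1. ∎

For example, consider symmetric RVIN on pixels of side $\ell$ and $\Phi=\exp$. By (1.3), with probability at least $1-\varepsilon$, all stationary points with $\alpha\le1$ and $|\mathcal A|=0$ simultaneously satisfy

$$\|S(u)-y^\dagger\|_{L^1}\le\frac C{1-r}\Big(\alpha^{1/5}+\beta+\ell\sqrt{\log(1/\ell)/\varepsilon}\Big).$$

*Remark* 4.3. Stationary points with small active sets exist under natural conditions. Suppose that $u^\dagger=\Phi(\theta^\dagger)$ is Lipschitz with values in a compact subset of $(\lambda,\lambda^{-1})$. Let $\kappa$ be fixed, and let $\alpha\to0$ with $\alpha>0$ and $\delta+\beta\le\alpha$. A global minimizer $\theta$ exists by the direct method. From $J(\theta)\le J(\theta^\dagger)$ and Lemma 4.1,

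$$\kappa\|S(u)-y^\dagger\|_{L^1}+\tfrac\alpha2\|\theta\|_{H^1}^2\le\tfrac\alpha2\|\theta^\dagger\|_{H^1}^2+C\alpha.$$

Then (4.2) gives $u\to u^\dagger$ in $L^2$, and Chebyshev's inequality gives $|\mathcal A|\to0$.

## 5. Examples

In both examples, $\Omega$ is the unit disc with polar coordinates $(\rho,\phi)$, $f=1$, and $\Phi$ is the identity. Let $\chi_1$ and $\chi_2$ be smooth nondecreasing functions of $\rho$ that rise from $0$ to $1$ on $[\frac15,\frac25]$ and on $[\frac35,\frac45]$, respectively, and are constant elsewhere.

**5.1. Active bounds.** For every $\lambda\in(0,1)$, the term $|\mathcal A|$ in Theorem 3.4 cannot be omitted. Fix $\beta>0$ and take $u\equiv\lambda$, so that $y=(1-\rho^2)/(4\lambda)$. Set

$$w=\varepsilon\big[(2+\cos\phi)\chi_1+(2-\cos\phi)\chi_2-4\big],\qquad p=-\lambda\Delta w,\qquad y^\delta=y-\beta p,$$

with $\varepsilon>0$ so small that $|p|\le1$. Then $p$ is the dual variable at $u$, and $w\in C_c^\infty(\Omega)$ is its adjoint state. Since $\partial_\rho w\ge0$, we have $G\le0$. Thus (3.3) holds for every $\alpha\ge0$.

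We show that $D(u)>D_*$. Let $\tau_1=(1,-1)/\sqrt2$ and $\tau_2=(1,1)/\sqrt2$. On a small disc $B$ centered at the Cartesian point $(0,\frac12)$,

$$\nabla y\cdot\nabla w=0,\qquad(\tau_1\cdot\nabla y)(\tau_1\cdot\nabla w)>0.$$

In $B$, insert increasingly fine layers of conductivity $\lambda^{-1}$, parallel to $\tau_1$ and with volume fraction $t$. By the lamination formula [2, Chap. 1], the states converge in $L^2$ to the state for a matrix coefficient $A_t$. Outside $B$, this coefficient equals $\lambda I$. In $B$, its eigenvalues in the directions $\tau_1$ and $\tau_2$ are the arithmetic and the harmonic mean of the two phases. Hence

$$A_t=\lambda I+t(\lambda^{-1}-\lambda)\mathbf 1_B\,(\tau_1\otimes\tau_1+\lambda^2\tau_2\otimes\tau_2)+O(t^2).$$

As in (2.1), the derivative of the corresponding misfit at $t=0$ is

$$-(\lambda^{-1}-\lambda)(1-\lambda^2)\int_B(\tau_1\cdot\nabla y)(\tau_1\cdot\nabla w)<0.$$

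Therefore $D_*<D(u)$. Mollifying coefficients shows that $\inf_KJ\to D_*$ as $\alpha\to0$, so the optimality gap of $u$ does not vanish. The data here are not claimed to be attainable, and the example concerns Theorem 3.4 only.

**5.2. Oscillating coefficients.** The compactness in Theorem 4.2(iii) does not follow from the other hypotheses. Let $\lambda<\frac12$, $u^\dagger\equiv1$, and $u_n=1+\frac12\chi_1\cos(n\phi)$. The function

$$L_{u_n}(S(u_n)-y^\dagger)=\nabla\cdot\big((u_n-1)\nabla y^\dagger\big)$$

is $\cos(n\phi)$ times a fixed bounded function of $\rho$. It tends to zero weakly in $L^2$, and so $S(u_n)\to y^\dagger$ in $H_0^1(\Omega)$.

The data $S(u_n)$ satisfy (N) with $\xi=0$ and $\delta_n\to0$. For $\alpha=\beta=0$, the coefficient $u_n$ is stationary with $p=0$ and has an empty active set. However, $u_n$ does not converge to $u^\dagger$ in $L^2$.

## 6. Conclusion

For the planar diffusion coefficient problem with a bounded and strictly positive source, all stationary points with asymptotically inactive bounds become globally optimal in value as the regularization vanishes. This holds for arbitrary data and without any control on the oscillations of the coefficient. Under impulsive noise with $\delta,\beta\to0$, these points recover the exact state, and they recover a Lipschitz coefficient if they are precompact.

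Several questions remain open. We have not proved that stationary points are precompact when $\alpha$ is coupled to the noise level, which would make the convergence of the coefficient unconditional. For parametrizations other than the exponential, we know neither an algebraic a priori rate nor whether Theorem 2.1 holds in three dimensions, where the covering argument of Lemma 2.3 fails. Finally, our results concern the continuous state equation. Their extension to finite element states would require discrete versions of (E1)–(E4).

## Appendix A. Verification of auxiliary properties

**A.1. Elliptic estimates.** The Hölder bound in (E1) follows from [8, Thms. 8.16 and 8.29], and the gradient bound from [16, Thm. 1]. For (E2), test the equation with $(\min_{\partial O}z-\varepsilon-z)_+\mathbf 1_O$, which has compact support in $O$, and let $\varepsilon\to0$.

Property (E3) follows from the local maximum estimate [8, Thm. 8.17], applied to $\pm(z-\bar z)$ with $\bar z$ the mean of $z$ over $B_\rho$, and from Poincaré's inequality. For (E4), Harnack's inequality [8, Thms. 8.17 and 8.18] gives

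$$\sup_{B_{\rho/4}}z\le C\big(z(x)+\rho^2\|F\|_{L^\infty}\big).$$

In two dimensions, Caccioppoli's inequality bounds $\|\nabla z\|_{L^2(B_{\rho/8})}$ by $C(\sup_{B_{\rho/4}}z+\rho^2\|F\|_{L^\infty})$.

**A.2. Noise level.** Let $Q$ range over the intersections of $\Omega$ with the squares of a grid of side $\ell$. For each sign, suppose there are independent Bernoulli variables $b_Q^\pm$ with $\mathbb Eb_Q^\pm\le(1-\kappa)/2$, such that $P_\pm$ meets $Q$ only if $b_Q^\pm=1$. For salt-and-pepper noise and symmetric RVIN, their means are at most $r/2$. For arbitrary values, we take both to be the indicator of corruption, which has mean $r$.

Put $Z^\pm=\sum_Q(b_Q^\pm-\mathbb Eb_Q^\pm)\mathbf 1_Q$. Then (N) holds with $\xi'=0$ and $\delta=\max_\pm\|Z^\pm\|_{H^{-1}}$. The Dirichlet Green function of $-\Delta$ is bounded by $\frac1{2\pi}\log(\operatorname{diam}\Omega/|x-x'|)$. By independence,

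$$\mathbb E\|Z^\pm\|_{H^{-1}}^2\le\sum_Q\|\mathbf 1_Q\|_{H^{-1}}^2\le C\ell^{-2}\cdot\ell^4\log(1/\ell).$$

This proves (1.3).

**A.3. Stability.** The following lemma uses known techniques and is included for completeness. The test function in its first part is taken from [4]; see also [13].

**Lemma A.1.** *Let $u^\dagger\in U$ be Lipschitz continuous. Then* (4.2) *holds for every $u\in U\cap H^1(\Omega)$. Moreover, if $\{u_n\}\subset U$ is precompact in $L^1$ and $S(u_n)\to y^\dagger$ in $L^1$, then $u_n\to u^\dagger$ in $L^2$.*

*Proof.* By elliptic regularity [8, Thm. 9.15], $y^\dagger\in H^2(\Omega)\cap C^1(\bar\Omega)$. The strong maximum principle and Hopf's lemma give $fy^\dagger+u^\dagger|\nabla y^\dagger|^2\ge c>0$.

Put $e=u/u^\dagger-1$, $v=S(u)-y^\dagger$, and $R=1+\|\nabla u\|_{L^2}$, so that $\|\nabla e\|_{L^2}\le CR$. Subtracting the two state equations yields

$$\int_\Omega u\nabla v\cdot\nabla\varphi=-\int_\Omega e\,u^\dagger\nabla y^\dagger\cdot\nabla\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega).$$

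Take $\varphi=ey^\dagger$ and use $2e\nabla(ey^\dagger)=\nabla(e^2y^\dagger)+e^2\nabla y^\dagger$. This gives

$$\frac12\int_\Omega e^2\big(fy^\dagger+u^\dagger|\nabla y^\dagger|^2\big)=-\int_\Omega u\nabla v\cdot\nabla(ey^\dagger)\le CR\|\nabla v\|_{L^2}.$$

The choice $\varphi=v$, together with $\|v\|_{L^\infty}\le C$, gives

$$\lambda\|\nabla v\|_{L^2}^2\le\int_\Omega v\,\big(u^\dagger\nabla y^\dagger\cdot\nabla e-fe\big)\le CR\|v\|_{L^1}^{1/2}.$$

These two estimates prove (4.2).

Next let $u\in U$ be the $L^1$ limit of a subsequence of $u_n$. Along that subsequence,

$$\lambda\|\nabla(S(u_n)-S(u))\|_{L^2}\le\|(u_n-u)\nabla S(u)\|_{L^2}\to0,$$

so $S(u)=y^\dagger$. Put $e=u/u^\dagger-1\in L^\infty$ and $b=u^\dagger\nabla y^\dagger\in H^1(\Omega;\mathbb R^2)$. Then $\nabla\cdot(eb)=0$ and $\nabla\cdot b=-f$, that is, $b\cdot\nabla e=fe$ in the sense of distributions.

By the commutator lemma [7, Lemma II.1], the mollifications $e_\varepsilon$ satisfy $b\cdot\nabla e_\varepsilon\to fe$ in $L^1_{\rm loc}$. Multiplying by $2e_\varepsilon$ and passing to the limit, we obtain $\nabla\cdot(e^2b)=fe^2$. Testing with $y^\dagger$ gives

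$$\int_\Omega e^2\big(fy^\dagger+u^\dagger|\nabla y^\dagger|^2\big)=0.$$

Hence $u=u^\dagger$. The whole sequence therefore converges in $L^1$, and by boundedness in $L^2$. ∎
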